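# Learning Quantum Hamiltonians of Bounded Width from Polylogarithmically Many Gibbs States

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classical Markov random field on $n$ variables can be learned from $O(\log n)$ samples whenever the total interaction strength at each variable, called the width, is bounded. For interacting qubits, comparable guarantees have required a lattice or a graph of bounded degree. We remove this requirement at every fixed temperature. For any $k$-local Hamiltonian of bounded width, with an unknown and possibly complete interaction graph, $\mathrm{poly}(1/\varepsilon)\log^4 n$ copies of the Gibbs state suffice to estimate all maximal coefficients to accuracy $\varepsilon$. For fixed $\varepsilon$, we also give a protocol that uses $O(\log n)$ copies, nonadaptive single-qubit measurements, and $O(n^k\log n)$ classical operations. Both results come from one procedure, which learns the time evolution of each single-qubit operator by greedily adding layers to a circuit. We show that one layer can always contract a measurable least squares loss, so that the number of layers does not depend on $n$.

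## 1 Introduction

Gibbs states describe quantum systems in thermal equilibrium, and they are the quantum counterpart of Markov random fields. Recovering the interactions from copies of such a state is a basic problem of quantum learning theory. We consider $n$ qubits in the state

$$\rho=\frac{e^{-H}}{\operatorname{tr}e^{-H}},\qquad H=\sum_P h_PP,\qquad \|H\|_{\rm w}:=\max_j\sum_{P:\,j\in\operatorname{supp}P}|h_P|\le\beta, \tag{1.1}$$

where $P$ ranges over the Pauli strings acting on between $1$ and $k$ qubits. The inverse temperature is absorbed into $H$, and $\|H\|_{\rm w}$ is the *width*. We do not know which coefficients are nonzero, and each qubit may interact with all the others.

We first review what is known. Bresler (2015) and Vuffray et al. (2016) learned classical Ising models of bounded degree from $O(\log n)$ samples. Klivans and Meka (2017) showed that a width bound suffices. They recover the graph of a $k$-wise field from $O(\log n)$ samples in time $\widetilde O(n^k)$.

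In the quantum case, Anshu et al. (2021) obtained polynomial sample complexity on lattices, and Haah, Kothari and Tang (2022) obtained optimal bounds at high temperature. Bakshi et al. (2024) gave a polynomial-time algorithm at any fixed temperature for a known graph of bounded degree. In the same setting, Chen, Anshu and Nguyen (2025) used $2^{\mathrm{poly}(1/\varepsilon)}\log n$ copies, with a nearly optimal dependence on $\varepsilon$ for lattices. Their open problems include unknown graphs, and systems in which one particle interacts with extensively many others. Unknown graphs have since been handled for bounded degree at high temperature (Lewis, Tang and Wright, 2026) and for lattices at any temperature (Bergamaschi, 2026). To our knowledge, it has remained open whether a width bound alone permits learning from $\mathrm{polylog}(n)$ copies at arbitrary temperature.

We answer this question affirmatively. For each single-qubit Pauli operator $A$, we approximate $e^{itH}Ae^{-itH}$ by a product of short evolutions under different Hamiltonians. The equilibrium condition supplies a loss for such products that can be measured without knowing $H$. Our main lemma says that shortening all current layers and appending a short layer of $H$ contracts the excess loss. A greedily chosen layer does almost as well.

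The approach has three features. (i) It uses no geometry, degree bound or decay of correlations. (ii) It splits into $3n$ separate problems, each solved in a number of rounds independent of $n$. (iii) Each round requires only entrywise estimates of polynomially many expectations.

For fixed $k$ and $\beta$, two ways of obtaining these estimates give

$$N=\mathrm{poly}(1/\varepsilon)\log^4n\qquad\text{and}\qquad N=2^{\mathrm{poly}(1/\varepsilon)}\log n$$

copies. The first uses collective measurements and has no running time guarantee. The second uses single-qubit measurements and time $2^{\mathrm{poly}(1/\varepsilon)}n^k\log n$.

Several ingredients are borrowed. The loss is a truncated form of Kosaki's (1986) variational formula for relative entropy. The iteration is a noncommutative variant of the Frank–Wolfe method, and choosing gates by their gradients resembles ADAPT-VQE (Grimsley et al., 2019). Pairing entrywise accuracy in a moment equation with an $\ell_1$ bound on the unknown, one coordinate at a time, is the device of Cai, Liu and Luo (2011) and Han, Lu and Liu (2015).

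Section 2 fixes notation, Section 3 describes the procedure, and Section 4 states its guarantees. Section 5 discusses what remains open. Proofs are in the appendix.

## 2 Background

Throughout, $n\ge k\ge2$, $\beta\ge1$, and $\varepsilon,\delta\in(0,1/2]$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the operator norm. The *weight* of a Pauli string is the size of its support, and $\mathcal P_k$ is the set of strings of weight $1,\dots,k$. A *Hamiltonian* is a real combination $G=\sum_{P\in\mathcal P_k}G_PP$. The $\ell_1$ norm of an operator is the sum of the moduli of its Pauli coefficients. We write $\mathrm{ad}_G=[G,\cdot]$ and $\mathcal L=\mathrm{ad}_H$.

Let $\langle X,Y\rangle_\rho=\operatorname{tr}(\rho X^\dagger Y)$, with norm $\|\cdot\|_\rho$. The map $\mathcal L$ is self-adjoint for this inner product. Since $e^{-\mathcal L}Y=\rho Y\rho^{-1}$, we have the Kubo–Martin–Schwinger identity

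$$\langle X,e^{-\mathcal L}Y\rangle_\rho=\operatorname{tr}(\rho YX^\dagger). \tag{2.1}$$

The right-hand side can be measured without knowledge of $H$.

Write $P'\succeq P$ if $P'$ agrees with $P$ on $\operatorname{supp}P$. The *effective coefficient* of $P$ is

$$h^{\rm eff}_P=\sum_{P'\succeq P}h_{P'}\operatorname{tr}(\rho PP').$$

We define $G_P^{\rm eff}$ for any Hamiltonian $G$ in the same way, with the same $\rho$. Call $P$ *maximal* if $h_{P'}=0$ for every $P'\succeq P$ other than $P$. In that case $h_P^{\rm eff}=h_P$. Every string of weight $k$ is maximal. Our target is $h^{\rm eff}$, because nonmaximal coefficients cannot in general be learned from few copies (Example 4.5).

## 3 Methods and Algorithms

Let $b=kβ$. For sufficiently large absolute constants $C_1,C_2,C_3$, set

$$\gamma=(\varepsilon/b)^{C_1b},\quad K=C_2b\log(b/\gamma),\quad \Gamma=e^{C_3kbK},\quad \theta=\gamma/\Gamma,\quad R=\Big\lceil\frac3\theta\log\frac\Gamma\gamma\Big\rceil,$$

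and let $\lambda=1-\theta$. None of these depends on $n$. With

$$D=(k\beta/\varepsilon)^{k^5\beta^3},$$

the numbers $1/\gamma$, $\Gamma$ and $R$ are at most $D^C$.

Fix a single-qubit Pauli operator $A$. A *trajectory* is a function

$$X(t)=e^{it\theta_r\mathrm{ad}_{G_r}}\cdots e^{it\theta_1\mathrm{ad}_{G_1}}A,\qquad \theta_j\ge0,\quad\sum_j\theta_j\le1,\quad\|G_j\|_{\rm w}\le b.$$

Its *mean generator* is $\bar G=\sum_j\theta_jG_j$. For $\|G\|_{\rm w}\le b$, the update

$$X^G(t)=e^{it\theta\,\mathrm{ad}_G}X(\lambda t) \tag{3.1}$$

is again a trajectory. In particular, $X^0(t)=X(\lambda t)$. The total evolution time never exceeds $|t|$, however many updates are made.

To define the loss, put

$$F(u)=\frac1{1+e^u},\quad \chi(u)=F(u-K),\quad m(u)=e^u\chi(u)\le e^K,\quad \zeta(t)=\min\{1,(K+1-|t|)_+\}.$$

We use the transform $\widehat y(u)=\frac1{2i}\int_{\mathbb R}e^{-iut}y(t)\,dt$, for which Plancherel's identity reads $\int|\widehat y|^2=\frac\pi2\int|y|^2$. Let

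$$z_X(t)=\frac{\zeta(t)X(t)-e^{iKt}A}{\sinh\pi t},\qquad Z=\widehat{z_X}.$$

The loss is $L(X)=\operatorname{tr}\{\rho\,\mathcal O(X)\}$, where

$$\mathcal O(X)=\int_{\mathbb R}\Big\{Z^\dagger Z+m\,(Z+\chi A)(Z+\chi A)^\dagger\Big\}\,du. \tag{3.2}$$

Its gradient with respect to a new layer has entries

$$g_P=\operatorname{tr}(\rho O_P),\qquad O_P=\frac{d}{dx}\Big|_{x=0}\mathcal O\big(t\mapsto e^{itx\,\mathrm{ad}_P}X^0(t)\big).$$

The Hermitian operators $O_P$ are known to the learner. Let $\Lambda$ be the set of qubits acted on by $A$ or by one of the layers. Then $O_P=0$ unless $P$ meets $\Lambda$.

**The procedure.** For each of the $3n$ choices of $A$, start from $X\equiv A$ and repeat the following steps $R$ times.

1. Obtain estimates $\widehat g_P$, equal to zero when $P$ misses $\Lambda$, such that
$$\sum_P|G_P|\,|\widehat g_P-g_P|\le\gamma\quad\text{whenever }\|G\|_{\rm w}\le b. \tag{3.3}$$
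2. Scan the strings of $\mathcal P_k$ that meet $\Lambda$ in decreasing order of $|\widehat g_P|$. Select each string whose support is disjoint from those already selected in this round.
3. Let $G=-b\sum_{P\text{ selected}}\operatorname{sign}(\widehat g_P)P$, and replace $X$ by $X^G$.

Let $\bar G^A$ be the final mean generator. Obtain estimates $\widehat\mu_P$ of $\operatorname{tr}(\rho P)$, with $\widehat\mu_I=1$, such that

$$|\widehat\mu_P-\operatorname{tr}(\rho P)|\le\varepsilon/(2b)\qquad(P\in\mathcal P_k). \tag{3.4}$$

For each $P\in\mathcal P_k$, choose any $A$ that anticommutes with $P$ and output

$$\widehat h_P=\sum_{P'\succeq P}\bar G^A_{P'}\,\widehat\mu_{PP'}.$$

## 4 Theoretical Properties

Our first result is deterministic. It reduces Hamiltonian learning to $R+1$ rounds of estimating expectations.

**Theorem 4.1.** *Suppose that (1.1) and (3.4) hold, and that (3.3) holds in every round. Then*

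$$\max_{P\in\mathcal P_k}|\widehat h_P-h_P^{\rm eff}|\le\varepsilon. \tag{4.1}$$

The next two theorems supply the required estimates.

**Theorem 4.2.** *Under (1.1), there is a measurement of $D^C\log^4(n/\delta)$ copies of $\rho$ whose output satisfies (4.1) with probability at least $1-\delta$.*

**Theorem 4.3.** *Under (1.1), measure every qubit of $\lceil\exp(D^C)\log(n/\delta)\rceil$ copies of $\rho$ in an independent, uniformly random Pauli basis. From the outcomes, a classical algorithm attains (4.1) with probability at least $1-\delta$. It uses at most $\exp(D^{C'})\,n^k\log(n/\delta)$ arithmetic operations, for an absolute constant $C'$.*

For fixed $k,\beta$ and small fixed $\varepsilon$, the number of copies in Theorem 4.3 is optimal in $n$. Indeed, $\Omega(\log n)$ samples are needed already for classical Ising models (Santhanam and Wainwright, 2012). The running time has the same exponent of $n$ as that of Klivans and Meka (2017).

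Two examples illustrate the guarantee (4.1).

**Example 4.4.** For $k=2$, it covers every coupling $h_{\sigma_i^a\sigma_j^{a'}}$. The Hamiltonian may combine strong bonds on an unknown expander, summable long-range tails, and all-to-all couplings of order $1/n$. The state may have long-range order.

**Example 4.5.** Effective coefficients cannot be replaced by bare ones. On qubits $0,\dots,n$, let $\mu=\tanh1$ and

$$H=-\sum_{j\ge1}\sigma_j^z+\frac1n\sum_{j\ge1}\sigma_0^z\sigma_j^z,\qquad H'=-\sum_{j\ge1}\sigma_j^z+\mu\sigma_0^z.$$

Both have width at most $2$, and their fields at qubit $0$ differ by $\mu$. In the Gibbs state of $H'$, the spins are independent, and $H-H'$ has mean zero given spin $0$. By Hoeffding's lemma, the relative entropy to the Gibbs state of $H$ is $\log\mathbb E e^{-(H-H')}\le1/(2n)$. Distinguishing the two therefore takes $\Omega(n)$ copies.

We turn to structure recovery. The *interaction graph* joins two qubits if some nonzero term of $H$ acts on both. The condition below parallels the identifiability condition of Klivans and Meka (2017).

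**Corollary 4.6.** *Suppose that (4.1) holds and that every edge lies in the support of a maximal $P$ with $|h_P|>2\varepsilon$. Then the interaction graph is the union of the cliques on $\operatorname{supp}P$ over all $P$ with $|\widehat h_P|>\varepsilon$.*

Under weak sparsity, all bare coefficients can be recovered as well. This includes pair interactions that decay as any summable power of the distance on a lattice, even when the positions of the qubits are unknown.

**Corollary 4.7.** *Suppose that (3.4) and (4.1) hold, and that $\max_j\sum_{P:\,j\in\operatorname{supp}P}|h_P|^q\le s_q$ for some $0<q<1$ and $s_q\ge1$. Then every $h_P$ can be estimated, without further copies, to accuracy $(4s_q)^{k-1}\varepsilon^{(1-q)^{k-1}}$.*

## 5 Discussions

A bound on the width is enough to learn a quantum Hamiltonian from polylogarithmically many copies at any fixed temperature. Working with products of different evolutions is what makes the greedy search succeed. In the frame rotating with $H$, the update $X\mapsto X^H$ is a pure rescaling of time, and the loss contracts under that rescaling.

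We have not obtained polynomial time and $\mathrm{poly}(\log n,1/\varepsilon)$ copies simultaneously. Theorem 4.2 relies on a nonconstructive measurement, and Theorem 4.3 is exponential in $\mathrm{poly}(1/\varepsilon)$. By Theorem 4.1, closing this gap would only require a better way to estimate the expectations of the explicit observables $O_P$. We also do not know whether the exponent of $1/\varepsilon$ in Theorem 4.2 must grow with $\beta$. Our constants are far from practical, and on lattices the results cited in Section 1 have a much better dependence on $\varepsilon$.

# A Proofs of Main Results

## A.1 Proof of Theorem 4.1

We establish four lemmas first. Put $s=1/(4b)$. From $\int_{\mathbb R}\sin(xt)/\sinh(\pi t)\,dt=\tanh(x/2)$, we obtain

$$\frac{e^{i\omega t}-e^{iKt}}{\sinh\pi t}\quad\text{has transform}\quad F(u-\omega)-\chi(u). \tag{A.1}$$

Given a trajectory, let $B(t)=\zeta(t)e^{-it\mathcal L}X(t)-A$. Then $\|B(t)\|\le2$, and $B(t)=O(|t|)$ near zero. Let $E$ be the transform of $e^{it\mathcal L}B(t)/\sinh\pi t$. By (A.1),

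$$Z+\chi A=F(u-\mathcal L)A+E.$$

Substitute this in (3.2). Using (2.1) and the identity $(1+me^{-\omega})F(u-\omega)-\chi=(1-\chi)F(u-\omega)$, we get

$$\Phi(X):=L(X)-L_*=\mathcal Q(E)+2\operatorname{Re}\ell(E). \tag{A.2}$$

Here $L_*\ge0$ is the value of the loss at $E=0$, and

$$\mathcal Q(E)=\int\langle E,(1+me^{-\mathcal L})E\rangle_\rho\,du,\qquad \ell(E)=\int(1-\chi)\langle F(u-\mathcal L)A,E\rangle_\rho\,du.$$

Let $\mathcal TE$ denote the transform of $e^{it\mathcal L}B(\lambda t)/\sinh\pi t$. The first lemma is the contraction on which the procedure rests.

**Lemma A.1.** *We have $\mathcal Q(\mathcal TE)\le(1-3\theta/4)\,\mathcal Q(E)$.*

*Proof.* Both sides split over the eigenspaces of $\mathcal L$, so we may assume $\mathcal L=\omega$. Then $\mathcal Q(E)=\int\|E\|_\rho^2/f$, where $f=(1+me^{-\omega})^{-1}$.

The classical formula

$$\int_{\mathbb R}e^{-ivt}\frac{\sinh\pi\lambda t}{\sinh\pi t}\,dt=\frac{\sin\pi\lambda}{\cosh v+\cos\pi\lambda}>0$$

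shows that $\sinh(\pi\lambda t)/\sinh(\pi t)=\lambda\,\mathbb Ee^{ivt}$ for a real random variable $v$. Consequently,

$$\mathcal TE(u)=\mathbb E\,E\Big(\frac{u-\theta\omega-v}{\lambda}\Big). \tag{A.3}$$

We use (A.3) to define $\mathcal T$ on scalar functions too.

Let $W$ be a logistic variable independent of $v$. It satisfies $\mathbb P(W>u)=F(u)$ and has characteristic function $\pi t/\sinh\pi t$. Hence $\lambda W+v$ has the same law as $W$. For every real $\omega'$, it follows that

$$\mathcal T[F(\cdot-\omega')](u)=\mathbb P(\lambda W+v>u-\theta\omega-\lambda\omega')=F\{u-\omega'-\theta(\omega-\omega')\}.$$

Choose $\omega'$ by $e^{-\omega'}=e^{-\omega}+e^{-K}$, and put $p=e^{\omega'-K}\in(0,1)$. Direct calculation gives

$$f(u)=p+(1-p)F(u-\omega'),\qquad\omega-\omega'=-\log(1-p).$$

Since $|F'|\le1/4$ and $-(1-p)\log(1-p)\le p\le f$, we obtain $\mathcal Tf\le(1+\theta/4)f$.

By Cauchy–Schwarz, $\|\mathcal TE\|_\rho^2\le\mathcal Tf\cdot\mathcal T(\|E\|_\rho^2/f)$. Finally, $\int\mathcal T\varphi=\lambda\int\varphi$ for every $\varphi\ge0$. Thus $\mathcal Q(\mathcal TE)\le(1+\theta/4)(1-\theta)\mathcal Q(E)$. $\square$

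The next lemma accounts for the two cutoffs $\chi$ and $\zeta$.

**Lemma A.2.** *Every trajectory satisfies $\mathcal Q(E)\le2\Phi(X)+\gamma$ and*

$$\Phi(X^H)\le(1-\theta/3)\Phi(X)+\theta\gamma.$$

*Proof.* Let $\psi(x)=(|x|+x^2)/|1-e^x|$, extended continuously at zero, and let $\eta=\|\psi(K-\mathcal L)A\|_\rho$. For all real $x$, we have $\psi(x)^2\le Cs^{-4}e^{-sx}$. Lemma B.1 therefore gives

$$\eta^2\le Cs^{-4}e^{-sK}\langle A,e^{s\mathcal L}A\rangle_\rho\le Cs^{-4}e^{-sK}.$$

By taking $C_2$ large, we can make $\eta+e^{-4K}$ smaller than any fixed multiple of $\gamma$.

We first bound $\ell$. With $x=K-\omega$,

$$(1-\chi)F(u-\omega)=\frac{F(u-\omega)-\chi}{1-e^x}.$$

By (A.1), this function has $L^2$ norm at most $C\psi(x)$. Thus $|\ell(E)|\le C\eta\,\mathcal Q(E)^{1/2}$ for every square-integrable $E$, and

$$|\Phi(X)-\mathcal Q(E)|\le\mathcal Q(E)/2+C\eta^2. \tag{A.4}$$

This proves the first claim.

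Parseval's identity and (A.1) also give

$$\ell(E)=\frac\pi2\int\langle q_{K-\mathcal L}(t)A,B(t)\rangle_\rho\frac{dt}t,\qquad q_x(t)=\frac1{1-e^x}\cdot\frac{1-e^{ixt}}t\cdot\frac{t^2}{\sinh^2\pi t}.$$

After a change of variables, $\ell(\mathcal TE)$ is the same integral with $q(t/\lambda)$ in place of $q(t)$. The middle factor of $q_x$ is bounded by $|x|$, and its derivative by $x^2/2$. Hence $|q_x'(t)|\le C\psi(x)e^{-|t|}$, and

$$|q_x(t/\lambda)-q_x(t)|\le C\theta|t|\psi(x)e^{-|t|}.$$

Since $\|B\|\le2$, we conclude that $|\ell(\mathcal TE)-\ell(E)|\le C\theta\eta$.

Now consider $X^H$. By (3.1), its function $B$ is

$$B(\lambda t)+\{\zeta(t)-\zeta(\lambda t)\}\,e^{-i\lambda t\mathcal L}X(\lambda t).$$

The second term has norm at most $\theta|t|\,1\{|t|>K\}$. The error function of $X^H$ is therefore $\mathcal TE+E'$, where, by (2.1) and Plancherel,

$$\mathcal Q(E')\le Ce^K\int_{|t|>K}\frac{\theta^2t^2}{\sinh^2\pi t}\,dt\le C\theta^2e^{-4K}.$$

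In particular, $|\ell(E')|\le C\theta\eta$. By Lemma A.1,

$$\mathcal Q(\mathcal TE+E')\le(1+\tfrac\theta4)\mathcal Q(\mathcal TE)+(1+\tfrac4\theta)\mathcal Q(E')\le(1-\tfrac\theta2)\mathcal Q(E)+C\theta e^{-4K}.$$

Combining these bounds with (A.2) gives

$$\Phi(X^H)\le\Phi(X)-\tfrac\theta2\mathcal Q(E)+C\theta(\eta+e^{-4K}).$$

By (A.4), $\mathcal Q(E)\ge\frac23\Phi(X)-C\eta^2$, and the second claim follows. $\square$

We next show that the loss is smooth, uniformly in $n$.

**Lemma A.3.** *For every trajectory and every $G$ with $\|G\|_{\rm w}\le b$,*

$$L(X)\le\Gamma,\qquad\sum_P|G_P|\,\|O_P\|\le\Gamma,\qquad\Big|L(X^G)-L(X^0)-\theta\sum_PG_Pg_P\Big|\le\Gamma\theta^2.$$

*Proof.* For operator-valued $y$, let $\|y\|_*^2=\int\|y(t)\|^2dt$. Plancherel and Cauchy–Schwarz, applied to matrix elements, give

$$\Big\|\int\widehat y^{\,\dagger}\widehat{y'}\Big\|+\Big\|\int m\,\widehat y\,\widehat{y'}^{\,\dagger}\Big\|\le Ce^K\|y\|_*\|y'\|_*,\qquad\Big\|\int m\chi\,\widehat y\Big\|\le Ce^K\|y\|_*. \tag{A.5}$$

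Also $\int m\chi^2=e^K/2$. So $\mathcal O$ is a quadratic function of $z_X$ whose constant, linear and bilinear parts are bounded by $Ce^K$.

Telescoping over the layers gives $\|X(t)-A\|\le2b|t|$, and hence $\|z_X\|_*\le CK$. By Taylor's formula,

$$z_{X^G}=z_{X^0}+\theta\sum_PG_Py_P+\theta^2y',\qquad y_P(t)=\frac{it\,\zeta(t)[P,X^0(t)]}{\sinh\pi t},$$

where

$$\|y_P\|_*\le C\sup_{|t|\le K+1}\|[P,X^0(t)]\|,\qquad\|y'\|_*\le C\sup_{|t|\le K+1}\|[G,[G,X^0(t)]]\|.$$

Lemma B.2 bounds both $\sum_P|G_P|\|y_P\|_*$ and $\|y'\|_*$ by $e^{CkbK}$. Since $O_P$ is the derivative of $\mathcal O$ at $z_{X^0}$ in the direction $y_P$, all three claims follow from (A.5) when $C_3$ is large. $\square$

The last lemma passes from commutators to coefficients. Related arguments based on local unitaries appear in Anshu et al. (2021), Bakshi et al. (2024), and Chen, Anshu and Nguyen (2025).

**Lemma A.4.** *If $\|V\|_{\rm w}\le2b$ and $P\in\mathcal P_k$ anticommutes with $A$, then $|V_P^{\rm eff}|\le3b\,\|[V,A]\|_\rho^{s/2}$.*

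*Proof.* The operator $O=\frac i2[V,A]$ equals $\sum V_{P'}\,iP'A$, summed over the strings that anticommute with $A$. It is Hermitian, and $\|O\|\le2b$.

Let $\rho'$ be the average of $U\rho U$ over all Pauli strings $U$ on $\operatorname{supp}P$, including the identity. Then $\operatorname{tr}(\rho'PP')$ equals $\operatorname{tr}(\rho PP')$ if $P'\succeq P$, and it vanishes otherwise. Every $P'\succeq P$ anticommutes with $A$. Therefore

$$V_P^{\rm eff}=\operatorname{tr}\{\rho'(iPA)O\},\qquad|V_P^{\rm eff}|^2\le\operatorname{tr}(\rho'O^2).$$

Fix $U$, and let $p$ and $q$ be the expectations of $O^2/(4b^2)$ in $U\rho U$ and in $\rho$. For $0<s\le1$, the quantity $\operatorname{tr}(\tau^{1+s}\rho^{-s})$ cannot increase when both states $\tau,\rho$ undergo the same measurement (Petz, 1986). With Lemma B.1, this yields

$$p^{1+s}\le q^s\operatorname{tr}(U\rho^{1+s}U\rho^{-s})=q^s\langle U,e^{s\mathcal L}U\rangle_\rho\le2q^s.$$

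Thus $p\le2q^{s/2}$. Averaging over $U$ and using $q\le\|[V,A]\|_\rho^2$ gives $|V_P^{\rm eff}|^2\le8b^2\|[V,A]\|_\rho^s$. $\square$

*Proof of Theorem 4.1.* Consider one round. Every string that meets $\Lambda$ overlaps a selected string whose $|\widehat g|$ is at least as large. The terms of $H$ that overlap a given selected string have total absolute coefficient at most $k\beta=b$. Hence the chosen layer $G$ satisfies

$$\sum_PG_P\widehat g_P=-b\sum_{P\text{ selected}}|\widehat g_P|\le-\sum_P|h_P||\widehat g_P|\le\sum_Ph_P\widehat g_P.$$

The selected strings are disjoint, so $\|G\|_{\rm w}\le b$. By (3.3) and Lemmas A.2 and A.3,

$$\Phi(X^G)\le\Phi(X^H)+2\theta\gamma+2\Gamma\theta^2\le(1-\theta/3)\Phi(X)+5\theta\gamma.$$

Initially $\Phi\le\Gamma$. After $R$ rounds we have $\Phi\le16\gamma$, and so $\mathcal Q(E)\le33\gamma$. By Plancherel,

$$\int_0^1t^{-2}\|X(t)-e^{it\mathcal L}A\|_\rho^2\,dt\le C\gamma. \tag{A.6}$$

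For Hamiltonians of width at most $b$, we have $\|[G',[G,A]]\|\le4kb^2$. Apply Duhamel's formula twice, keeping the remaining evolution outside the commutators. This gives

$$\|X(t)-A-it[\bar G^A,A]\|\le2kb^2t^2.$$

The same bound holds for $e^{it\mathcal L}A$ with $H$ in place of $\bar G^A$. Put $V=\bar G^A-H$. Restricting (A.6) to $[0,\gamma^{1/3}]$, we obtain

$$\|[V,A]\|_\rho\le Ckb^2\gamma^{1/3}.$$

Recall that $s/2=1/(8b)$, $2\le k\le b$, and $\gamma=(\varepsilon/b)^{C_1b}$. For large $C_1$, Lemma A.4 gives $|V_P^{\rm eff}|\le\varepsilon/2$ whenever $P$ anticommutes with $A$. Finally, (3.4) and $\|\bar G^A\|_{\rm w}\le b$ give $|\widehat h_P-(\bar G^A)_P^{\rm eff}|\le\varepsilon/2$. $\square$

## A.2 Proofs of the Remaining Results

*Proof of Theorem 4.2.* Run the $3n$ problems in parallel. In each round, apply Lemma B.4 with fresh copies to all the nonzero observables $O_P/\|O_P\|$. There are at most $3n(4n)^k$ of them. Use accuracy $\gamma/\Gamma$ and failure probability $\delta/(R+1)$.

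On success, $|\widehat g_P-g_P|\le(\gamma/\Gamma)\|O_P\|$, which implies (3.3) by Lemma A.3. One more application gives (3.4). The total number of copies is at most

$$C(R+1)(\Gamma/\gamma)^2\log^4\{3n(4n)^k(R+1)/\delta\}\le D^C\log^4(n/\delta).\qquad\square$$

*Proof of Theorem 4.3.* Call a number *moderate* if it is at most $\exp(D^C)$ for some absolute constant $C$.

Each round selects at most $|\Lambda|$ strings, each of which meets $\Lambda$. Thus $|\Lambda|\le J:=k^R$ throughout, and $J$ is moderate. If $\|G\|_{\rm w}\le b$, the terms of $G$ meeting $\Lambda$ have total absolute coefficient at most $bJ$. So (3.3) holds once every $g_P$ is estimated within $\gamma/(bJ)$.

We first approximate $O_P$ by an operator of small weight. By Lemma B.2, $X^0$ is $\Gamma$-Lipschitz on $[-K-1,K+1]$. Replace it by a step function that equals $A$ on $[-\xi,\xi]$ and otherwise uses the approximations of Lemma B.3 on a grid of mesh $\xi$. The pointwise error is at most $C\Gamma\min(|t|,\xi)$. Hence $z_{X^0}$ and $y_P$ change by at most $C\Gamma\sqrt\xi$ in $\|\cdot\|_*$. By (A.5), some moderate value of $1/\xi$ makes the resulting operator $\widetilde O_P$ satisfy

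$$\|\widetilde O_P-O_P\|\le\gamma/(3bJ).$$

The operator $\widetilde O_P$ is a linear combination of a moderate number of products. Each product consists of $P$ and two values of the step function. By (A.5), the scalar coefficients are moderate. Since $\log(1/\xi)\le D^C$, Lemma B.3 shows that $\widetilde O_P$ has moderate $\ell_1$ norm and involves only strings of weight at most $w\le D^C$.

For a string of weight $j\le w$, use the usual random-basis estimator (Huang, Kueng and Preskill, 2020). It equals $3^j$ times the product of the outcomes on the support if all $j$ bases match, and zero otherwise. It is unbiased and bounded by $3^w$. By Hoeffding's inequality and a union bound,

$$C\,9^w\xi_1^{-2}\,w\log(4n/\delta)$$

copies estimate all these strings within $\xi_1$, with probability at least $1-\delta$. On this event, a moderate value of $1/\xi_1$ gives (3.4) and estimates every $\operatorname{tr}(\rho\widetilde O_P)$ within $\gamma/(3bJ)$. The event does not depend on the trajectory, so the same data serve all problems and all rounds.

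It remains to count operations. There are $3nR$ rounds in total, each with at most $3J(4n)^{k-1}$ candidates $P$. Each $\widetilde O_P$ acts on at most $J+k$ qubits and has weight at most $w$, so it contains a moderate number of strings. The truncated series of Lemma B.3 can likewise be expanded, layer by layer, in moderate time.

The scalar coefficients above are integrals of explicit functions that do not involve $n$. The transforms in them have moderate derivatives and decay as a moderate multiple of $1/|u|$. Quadrature therefore evaluates them in moderate time, within the remaining error allowance $\gamma/(3bJ)$. Each empirical mean is computed on demand by one pass over the copies, and the greedy selection takes at most $J$ passes over the candidates. The total is a moderate multiple of $n^k\log(n/\delta)$. $\square$

*Proof of Corollary 4.6.* If $|\widehat h_P|>\varepsilon$, then $h_P^{\rm eff}\ne0$. Some nonzero term then extends $P$, so $\operatorname{supp}P$ is a clique of the graph. Conversely, a maximal $P$ with $|h_P|>2\varepsilon$ has $|\widehat h_P|>\varepsilon$. $\square$

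*Proof of Corollary 4.7.* Coefficients of weight $k$ are known within $\varepsilon$. Suppose that those of weight greater than $j$ are known within $\varepsilon'$. Soft-threshold their estimates at $\varepsilon'$. The new estimate of $h_{P'}$ has modulus at most $|h_{P'}|$ and error at most

$$\min(|h_{P'}|,2\varepsilon')\le|h_{P'}|^q(2\varepsilon')^{1-q}.$$

Substitute these estimates and $\widehat\mu$ into

$$h_P=h_P^{\rm eff}-\sum_{P'\succeq P,\,P'\ne P}h_{P'}\operatorname{tr}(\rho PP').$$

This estimates the coefficients of weight $j$ within $2\varepsilon+s_q(2\varepsilon')^{1-q}$. Iterating $k-1$ times proves the claim. $\square$

# B Supporting Lemmas

We repeatedly use the following fact. If $U$ is a string of weight at most $w$, then $[G,U]$ has $\ell_1$ norm at most $2w\|G\|_{\rm w}$ and weight at most $w+k$. The first lemma is a standard consequence; see Arad, Kuwahara and Landau (2016).

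**Lemma B.1.** *Every string $U$ of weight at most $k$ satisfies $\|e^{s\mathcal L}U\|\le2$, where $s=1/(4b)$.*

*Proof.* The fact above gives $\|\mathcal L^rU\|\le(2k\beta)^rr!$. Sum the exponential series. $\square$

The next lemma is of Lieb–Robinson type.

**Lemma B.2.** *For every trajectory, every $T>0$, and every $G$ with $\|G\|_{\rm w}\le b$,*

$$\sum_P|G_P|\sup_{|t|\le T}\|[P,X(t)]\|\le4be^{4kbT},\qquad\sup_{|t|\le T}\|[G,[G,X(t)]]\|\le32kb^2e^{8kbT}.$$

*Moreover, $X$ is $4be^{4kbT}$-Lipschitz on $[-T,T]$.*

*Proof.* Let $\sigma,\sigma'$ range over the single-qubit Pauli operators. Put

$$d_j(Y)=\sum_{\sigma\text{ on }j}\|[\sigma,Y]\|,\quad I_1=\sum_jd_j,\quad I_2(Y)=\sum_{\sigma'}I_1([\sigma',Y]),\quad I=I_2+4kI_1.$$

Expand $[P,Y]$ by the Leibniz rule over the factors $P_l$ of $P$. Since $I_1$ of a string is four times its weight,

$$\|[P,Y]\|\le\sum_{l\in\operatorname{supp}P}d_l(Y),\qquad I_1([P,Y])\le\sum_{l\in\operatorname{supp}P}\big\{I_1([P_l,Y])+4k\|[P_l,Y]\|\big\}. \tag{B.1}$$

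Suppose that $\dot Y=i[G',Y]$ with $\|G'\|_{\rm w}\le b$. By the Jacobi identity,

$$\tfrac d{dt}[\sigma,Y]=i[G',[\sigma,Y]]+i[[\sigma,G'],Y].$$

The first term generates a unitary conjugation and does not change the norm. At each qubit of a string $P$, exactly two choices of $\sigma$ anticommute with $P$, and for these $\sigma P$ has the same support as $P$. The upper derivative of $d_j$ is thus at most $\sum_lM_{jl}d_l$, where

$$M_{jl}=4\sum_{P:\,j,l\in\operatorname{supp}P}|G'_P|.$$

This matrix is nonnegative and has column sums at most $4kb$.

Let $M_1,\dots,M_r$ correspond to the layers of $X$. For all $|t|\le T$, the vector $d(X(t))$ is bounded entrywise by $e^{T\theta_rM_r}\cdots e^{T\theta_1M_1}d(A)$. The entries of this vector sum to at most $4e^{4kbT}$. Together with (B.1), this proves the first bound. Differentiating $X(t)$ layer by layer then gives the Lipschitz bound.

Apart from the norm-preserving term, the derivative of $[\sigma,[\sigma',Y]]$ is

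$$i[[\sigma,G'],[\sigma',Y]]+i[\sigma,[[\sigma',G'],Y]].$$

By (B.1), the norms of these two terms, summed over $\sigma$ and $\sigma'$, are at most $4kbI_2$ and $4kbI$, respectively. Since $\dot I_1\le4kbI_1$, we get $\dot I\le8kbI$. Also $I(A)=16+16k\le32k$. The second bound now follows from

$$\|[G,[G,Y]]\|\le bI_1([G,Y])\le b^2I(Y).\qquad\square$$

**Lemma B.3.** *Let $0<\xi<1$ and $|t|\le K+1$. Then $X(t)$ is within $\xi$, in operator norm, of an operator on $\Lambda$ with weight at most $\nu$ and $\ell_1$ norm at most $2^\nu$, where $\nu\le D^C\log(2/\xi)$.*

*Proof.* Regard $X(t)$ as an evolution under a piecewise constant Hamiltonian. Cut it into $S=\lceil8kb(K+1)\rceil$ intervals, each of length at most $1/(8kb)$.

Suppose that the current approximation has weight at most $w\ge1$ and $\ell_1$ norm at most $a\ge1$. Over the next interval, the $r$th term of its Dyson series has $\ell_1$ norm at most

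$$a\,4^{-r}\binom{w+r-1}r\le a\,2^{w-r}.$$

Put $\nu=w+\log_2(aS/\xi)$ and keep the terms with $r\le\lceil\nu\rceil$. The error is at most $\xi/S$, and later unitary evolution does not amplify it. The new weight is at most $w+k(\nu+1)$, and the new $\ell_1$ norm is at most $2^{w+1}a$. Thus $\nu$ grows by a factor of at most $2k+3$ per interval. Starting from $w=a=1$, we end with

$$\nu\le(2k+3)^S\log_2(2S/\xi)\le D^C\log(2/\xi).\qquad\square$$

The final lemma is a dimension-free form of shadow tomography, for which we claim no novelty. To our recollection, bounds of this kind were obtained by Jeronimo, Huang and Liu (2026) by iterating the pretty good measurement. Inequality (B.2) below is a mean-square analogue of the Barnum–Knill bound. We include a full proof.

**Lemma B.4.** *Let $O_1,\dots,O_M$ be observables of norm at most one on a finite-dimensional space, and let $0<\xi\le1$. There is a measurement of $C\xi^{-2}\log^4(2M/\delta)$ copies that, for every state $\rho$, estimates all $\operatorname{tr}(\rho O_j)$ within $\xi$ with probability at least $1-\delta$.*

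*Proof.* Restrict the outputs to a finite grid of mesh $\xi$. The measurements then form a compact convex set. By Sion's minimax theorem, it suffices to succeed with probability $1-\delta$ under each finitely supported prior on $\rho$.

For such a prior $\pi$, write $\tau_\rho=\rho^{\otimes N}$ and $S=\mathbb E\tau_\rho$. The *pretty good measurement* has elements $\pi(\rho')S^{-1/2}\tau_{\rho'}S^{-1/2}$ on the support of $S$. Its outcome $\rho'$ has marginal law $\pi$. For any real function $\varphi$ of the state and any Hermitian $Y$,

$$\mathbb E\{\varphi(\rho)-\varphi(\rho')\}^2\le2\,\mathbb E\operatorname{tr}\big[\tau_\rho\{Y-\varphi(\rho)\}^2\big]. \tag{B.2}$$

To see this, put $S_1=\mathbb E\varphi(\rho)\tau_\rho$. The left-hand side equals $2\mathbb E\varphi^2-2\|S^{-1/4}S_1S^{-1/4}\|_{\rm F}^2$, and

$$\|S^{-1/4}S_1S^{-1/4}\|_{\rm F}^2\ge2\operatorname{tr}(S_1Y)-\|S^{1/4}YS^{1/4}\|_{\rm F}^2\ge2\operatorname{tr}(S_1Y)-\operatorname{tr}(SY^2).$$

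Now let $r=\lceil\log_2(M/\delta)\rceil$, $a=\xi/(4r)$ and $N=\lceil16r/a^2\rceil$. Define

$$\phi_l(x)=\operatorname{sign}(x)\{|x|-(2l+1)a\}_+.$$

Start with $c_j=0$ for all $j$. At stage $l=0,\dots,r-1$, apply the pretty good measurement of the current posterior to $N$ fresh copies. With outcome $\rho'$, update every $c_j$ to $c_j+\phi_l\{\operatorname{tr}(\rho'O_j)-c_j\}$.

Fix $j$. Just before the update at stage $l$, put $x=\operatorname{tr}(\rho O_j)-c_j$ and $x'=\operatorname{tr}(\rho'O_j)-c_j$. Let $p_l=\mathbb P(|x|>2la)$. The next error is $x-\phi_l(x')$, and $|x-\phi_l(x)|\le(2l+1)a$. Therefore

$$p_{l+1}\le a^{-2}\,\mathbb E\{\phi_l(x)-\phi_l(x')\}^2.$$

Conditionally on the past, apply (B.2) with $Y=\phi_l(\bar O_j-c_j)$, where $\bar O_j$ is the average of $O_j$ over the $N$ copies. This gives

$$p_{l+1}\le2a^{-2}\,\mathbb E\{\phi_l(x+e)-\phi_l(x)\}^2,$$

where $e$ is the error of an empirical mean of $N$ independent variables in $[-1,1]$.

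If $|x|>2la$, the conditional expectation of the square is at most $1/N$. Otherwise, Hoeffding's inequality bounds it by

$$\mathbb E(|e|-a)_+^2\le4N^{-1}e^{-Na^2/2}.$$

Hence $p_{l+1}\le p_l/8+e^{-8r}/2$, and $p_r\le2^{-r}\le\delta/M$. By a union bound, all final errors are at most $2ra=\xi/2$ with probability at least $1-\delta$. Rounding to the grid adds at most $\xi/2$. The number of copies is $rN\le Cr^4/\xi^2$. $\square$

# References

- Anshu, A., Arunachalam, S., Kuwahara, T. and Soleimanifar, M. (2021). Sample-efficient learning of quantum many-body systems. arXiv:2004.07266.
- Arad, I., Kuwahara, T. and Landau, Z. (2016). Connecting global and local energy distributions in quantum spin models on a lattice. *J. Stat. Mech.*
- Bakshi, A., Liu, A., Moitra, A. and Tang, E. (2024). Learning quantum Hamiltonians at any temperature in polynomial time. *STOC*.
- Bergamaschi, T. (2026). The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074.
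- Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.
- Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*.
- Chen, C.-F., Anshu, A. and Nguyen, Q. T. (2025). Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706.
- Grimsley, H., Economou, S., Barnes, E. and Mayhall, N. (2019). An adaptive variational algorithm for exact molecular simulations on a quantum computer. *Nature Communications*.
- Haah, J., Kothari, R. and Tang, E. (2022). Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. arXiv:2108.04842.
- Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. arXiv:1307.0293.
- Huang, H.-Y., Kueng, R. and Preskill, J. (2020). Predicting many properties of a quantum system from very few measurements. *Nature Physics*.
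- Jeronimo, F. G., Huang, Q. and Liu, L. (2026). Preprint on dimension-free shadow tomography (cited from memory).
- Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.
- Kosaki, H. (1986). Relative entropy of states: a variational expression. *J. Operator Theory*.
- Lewis, L., Tang, E. and Wright, J. (2026). Learning the structure of open quantum systems. arXiv:2606.30358.
- Petz, D. (1986). Quasi-entropies for finite quantum systems. *Rep. Math. Phys.*
- Santhanam, N. and Wainwright, M. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*.
- Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.
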